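\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs,geometry}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\Rej}{\operatorname{Rej}}

\begin{document}

\title{A trichotomy for the strong core in many-to-one matching markets with indifferences and substitutable preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the domains of substitutable firm preferences by the behavior of the strong core. Markets are many-to-one, may always contain firms with one position, and allow indifferences on both sides, but no indifference to the empty set. Two explicit conditions on a single preference, a weak law of aggregate demand and persistence of indifferences, give three cases. (i) If both hold, a non-empty strong core is a distributive lattice up to indifference, and workers' total welfare can be maximized over it in polynomial time. (ii) If only the first holds, non-emptiness is decidable in polynomial time and a non-empty strong core has a firm-optimal matching, but it may have no worker-optimal one and the maximization is NP-hard. (iii) If some preference violates the first, neither side need have an optimal matching and deciding non-emptiness is NP-complete.
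\end{abstract}

\section{Introduction}

The strong core of a matching market consists of the matchings from which no coalition can break away so that one of its members gains and none loses. When preferences are strict and firms regard workers as substitutes, it is the set of stable matchings. It is then non-empty and contains a best matching for each side (Roth, 1984; Blair, 1988). When agents can be indifferent, it may be empty. Bonifacio et al.\ (2024) prove that, for responsive preferences with indifferences, the strong core equals the set of ``strongly stable'' matchings. They prove companion results for the core and the super core, and ask what happens under substitutable preferences. Their identity is useful because it gives access to the algorithms and the structure theory for strongly stable matchings. So the question has two parts: whether the identity survives, and whether that theory does.

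We use the notion of substitutability of Sotomayor (1999) and assume ``no indifference to the empty set'': no worker is indifferent between a job and unemployment, and no firm is indifferent about adding a worker to a set that it would choose. The first part of the question then has a short positive answer (Theorem \ref{t:equiv}). Our main result (Theorem \ref{t:main}) answers the second part for every domain of substitutable preferences. It rests on two conditions about a firm that loses $k$ employees and is willing to take, in their place, $k$ workers it had rejected. The ``weak law of aggregate demand'' says that such a firm does not want a further worker as well. ``Persistence of indifferences'' says that a tie among the other workers survives the replacement. Consider the markets formed by firms from a given domain, firms with one position, and workers with arbitrary weak orders. Exactly one of the following occurs.
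\begin{enumerate}[(i)]
\item Both conditions hold on the domain. Then every non-empty strong core is a distributive lattice up to indifference, and any sum of workers' utilities can be maximized over it in polynomial time.
\item The weak law holds but persistence fails. Then a polynomial-time algorithm finds a firm-optimal matching in the strong core or reports that the strong core is empty. However, a worker-optimal matching need not exist, and the maximization is NP-hard.
\item The weak law fails. Then neither side need have an optimal matching, and deciding whether the strong core is non-empty is NP-complete.
\end{enumerate}
The algorithms only ask firms to choose from a set and to compare two sets. The negative results need only copies of one offending preference. Case (ii) occurs even under the usual law of aggregate demand: with one such preference, for a firm with two positions, every finite meet-semilattice arises as a strong core (Proposition \ref{p:semi}). Case (iii) occurs even when only workers have indifferences.

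Irving (1994) introduces strong stability and gives a polynomial-time algorithm for one-to-one markets. In those markets, Manlove (2002) proves the distributive lattice property, Kunysz et al.\ (2016) represent the lattice compactly, and Kunysz (2018) solves the weighted problem. Irving et al.\ (2003) and Kavitha et al.\ (2007) decide existence under responsive preferences. The closest work is by Kamiyama, who studies agents that rank individual partners and face matroid constraints. He decides existence in the many-to-one and many-to-many versions of that model (Kamiyama, 2022, 2026), and extends the results of Bonifacio et al.\ to it (Kamiyama, 2024). Responsive firms, firms with additive values and a matroid constraint, and firms with gross substitutes valuations all fall in case (i). The usual law of aggregate demand comes from the theory for strict preferences, where it yields distributivity (Alkan, 2002) and is needed for the rural hospitals theorem (Hatfield and Milgrom, 2005), but is not needed for existence or for side-optimal matchings. Our algorithm adapts the ascending auctions of Demange et al.\ (1986) and Gul and Stacchetti (2000), with workers' welfare levels in place of prices. Other borrowed ideas are credited where they are used.

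Section \ref{s:prel} sets out the model, the solution concepts and the two conditions. Section \ref{s:res} contains the results, and Section \ref{s:concl} discusses their scope.

\section{Preliminaries}\label{s:prel}

A \emph{market} has a finite set $F$ of \emph{firms} and a finite set $W$ of \emph{workers}. Worker $w$ has a weak order $R_w$ over $F\cup\{\emptyset\}$, and firm $f$ has a weak order $R_f$ over $2^W$. Strict parts are written $P_w$ and $P_f$, and \emph{acceptable} means strictly preferred to $\emptyset$. We write $T+w$ for $T\cup\{w\}$ and $T-w$ for $T\setminus\{w\}$. For $A\subseteq W$, let $\Ch_f(A)$ be the family of $R_f$-best subsets of $A$. Let $\Rej_f(A)$ be the set of \emph{rejected} workers, that is, those workers of $A$ who belong to no member of $\Ch_f(A)$. We drop the subscript when only one firm is involved. Directly from the definition,
\begin{equation}\label{e:restrict}
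Y\in\Ch(A)\text{ and }Y\subseteq A'\subseteq A\quad\text{imply}\quad \Ch(A')=\{Y'\in \Ch(A):Y'\subseteq A'\}.
\end{equation}
\emph{No indifference to the empty set} means that no worker is indifferent between a firm and $\emptyset$, and that $T$ and $T+w$ are never both in $\Ch_f(T+w)$ when $w\notin T$.

\begin{definition}[Sotomayor, 1999]
A firm's preference is \textbf{substitutable} if, whenever $A'\subseteq A$,
\begin{itemize}
\item[(S1)] for each $Y\in\Ch(A)$ there is $Y'\in\Ch(A')$ with $Y\cap A'\subseteq Y'$; and
\item[(S2)] for each $Y'\in\Ch(A')$ there is $Y\in\Ch(A)$ with $Y\cap A'\subseteq Y'$.
\end{itemize}
\end{definition}

\emph{Substitutability and no indifference to the empty set are assumed in all that follows.} Both hold in the responsive model of Bonifacio et al.\ (2024). Condition (S1) gives
\begin{align}
A'\subseteq A\quad&\text{implies}\quad \Rej(A')\subseteq\Rej(A),\label{e:rej}\\
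T\subseteq Y\in\Ch(A)\quad&\text{implies}\quad T\in\Ch(T).\label{e:sub}
\end{align}
The next lemma has counterparts for gross substitutes (Gul and Stacchetti, 2000) and for path-independent correspondences (Bando et al., 2025).

\begin{lemma}\label{l:matroid}
For each $A\subseteq W$, $\Ch(A)$ is the family of bases of a matroid on $W$. In particular, all its members have the same size.
\end{lemma}
\begin{proof}
First, no member of $\Ch(A)$ properly contains another. Indeed, if $Y\subsetneq Y'$ are members and $w\in Y'\setminus Y$, then both $Y$ and $Y+w$ are in $\Ch(Y+w)$, by \eqref{e:restrict} and \eqref{e:sub}.

Next, let $Y,Y'\in\Ch(A)$ and $y\in Y\setminus Y'$. Apply (S1) and \eqref{e:restrict} to the set $(Y\cup Y')-y$, which contains $Y'$. We obtain $T\in\Ch(A)$ with $Y-y\subseteq T\subseteq (Y\cup Y')-y$. By the first part there is $z\in T\setminus Y$. The same argument for the set $(T\cup Y)-z$, which contains $Y$, gives $T'\in\Ch(A)$ with $T-z\subseteq T'\subseteq T-z+y$. By the first part, $T'=T-z+y\supseteq Y$, and then $T'=Y$. Thus $Y-y+z=T\in\Ch(A)$ with $z\in Y'\setminus Y$. This is the base exchange axiom.
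\end{proof}

A \emph{matching} $\mu$ assigns pairwise disjoint sets $\mu(f)\subseteq W$ to the firms. We write $\mu(w)=f$ if $w\in\mu(f)$, and $\mu(w)=\emptyset$ if $w$ is unemployed. A quota is expressed by ranking all larger sets below $\emptyset$.

\subsection{Stability, strong stability and super stability}

A matching $\mu$ is \textbf{individually rational} if $\mu(w)R_w\emptyset$ for each $w$ and $\mu(f)\in\Ch_f(\mu(f))$ for each $f$. Given such a matching and $w\notin\mu(f)$, firm $f$ \emph{wants} $w$ if $\mu(f)\notin\Ch_f(\mu(f)+w)$, and \emph{weakly wants} $w$ if $w\notin\Rej_f(\mu(f)+w)$. Wanting implies weakly wanting.

\begin{definition}
An individually rational matching $\mu$ is
\begin{enumerate}[(i)]
\item \textbf{stable} if no firm $f$ wants a worker $w$ with $fP_w\mu(w)$;
\item \textbf{strongly stable} if no firm $f$ wants a worker $w$ with $fR_w\mu(w)$, or weakly wants a worker $w$ with $fP_w\mu(w)$;
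\item \textbf{super stable} if no firm $f$ weakly wants a worker $w$ with $fR_w\mu(w)$.
\end{enumerate}
These sets of matchings are written $\mathcal S$, $\mathcal{SS}$ and $\mathcal{SSS}$.
\end{definition}

For responsive preferences these are the usual notions.

\subsection{Core, strong core, and super core}

A non-empty coalition $C\subseteq F\cup W$ can \emph{enforce} a matching $\mu'$ if all partners of its members at $\mu'$ are in $C$.

\begin{definition}
A matching $\mu$ is in the
\begin{enumerate}[(i)]
\item \textbf{core} $\mathcal C$ if no coalition can enforce a matching that all its members strictly prefer to $\mu$;
\item \textbf{strong core} $\mathcal C_S$ if no coalition can enforce a matching that all its members weakly prefer to $\mu$, and one of them strictly;
\item \textbf{super core} $\mathcal C_{SS}$ if no coalition can enforce a matching that all its members weakly prefer to $\mu$, and that changes the assignment of one of them.
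\end{enumerate}
\end{definition}

A matching in $\mathcal C_S$ is \emph{firm-optimal} (\emph{worker-optimal}) if each firm (worker) weakly prefers it to every matching in $\mathcal C_S$.

Represent $R_w$ by consecutive integer \emph{levels} $\ell_w(\cdot)$ with $\ell_w(\emptyset)=0$, and let $h_w$ be the highest level. No firm has level $0$. The \emph{level vector} of $\mu$ is $u^\mu=(\ell_w(\mu(w)))_{w\in W}$, and
\[
\Lambda=\{u^\mu:\mu\in\mathcal C_S\}
\]
is the strong core up to indifference. Vectors are ordered coordinatewise, with minimum $\wedge$ and maximum $\vee$. For an integer vector $u$, the workers who are \emph{available} to $f$ and those who are \emph{eager} for $f$ are, respectively,
\[
A_f(u)=\{w:\ell_w(f)\ge u_w\}\quad\text{and}\quad E_f(u)=\{w:\ell_w(f)>u_w\}.
\]

We study two problems. \textsc{Existence} asks whether $\mathcal C_S\ne\emptyset$. \textsc{Welfare} takes integer-valued functions $c_w$ and asks for a matching $\mu\in\mathcal C_S$ that maximizes $\sum_w c_w(u^\mu_w)$, if there is one. In the algorithms, one step may ask a firm for some member of $\Ch_f(A)$ or for a comparison of two sets. In the hardness results, each firm is given by the ranked list of its acceptable sets.

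\subsection{Two conditions on preferences}

A preference satisfies the \emph{law of aggregate demand} if $|Y'|\le|Y|$ whenever $A'\subseteq A$, $Y'\in\Ch(A')$ and $Y\in\Ch(A)$. We call it \emph{strict} if each $\Ch(A)$ has a single member.

\begin{definition}\label{d:cond}
A \textbf{replacement} $(S,K,L,t)$ consists of pairwise disjoint sets of workers $S,K,L$ with $|K|=|L|$ and a worker $t$ outside them such that, for $G=(S\cup K\cup L)+t$,
\[
S\cup K\in\Ch(G)\quad\text{and}\quad L\subseteq\Rej(G).
\]
A preference
\begin{enumerate}[(i)]
\item satisfies the \textbf{weak law of aggregate demand} if no replacement has $G\setminus K\in\Ch(G\setminus K)$;
\item has \textbf{persistent indifferences} if, for each replacement with $S\cup L\in\Ch(G\setminus K)$ and each $s\in S$,
\[
(S-s+t)\cup K\in\Ch(G)\quad\text{implies}\quad(S-s+t)\cup L\in\Ch(G\setminus K).
\]
\end{enumerate}
\end{definition}

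Here the workers in $K$ leave, those in $S$ stay, and those in $L$ fill the vacancies. A replacement that violates either condition has $K\neq\emptyset$. For (i), this follows from no indifference to the empty set.

Bando et al.\ (2025) call $\Ch$ \emph{path-independent} if, for all additive weights that give distinct sets distinct totals, selecting the heaviest member of $\Ch(A)$ defines a path-independent, and hence substitutable, choice function. Such correspondences satisfy (S1) and (S2). As they show, gross substitutes (M$^\natural$-concave) valuations induce path-independent correspondences that obey the law of aggregate demand. This covers additive values under a matroid constraint, and so also the choices of responsive firms.

\begin{proposition}\label{p:cond}
\begin{enumerate}[(i)]
\item The law of aggregate demand implies the weak law. For strict preferences the two are equivalent.
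\item Strict preferences, and preferences whose $\Ch$ is path-independent, have persistent indifferences.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The first claim holds because $|G\setminus K|>|S\cup K|$. Suppose that a strict preference violates the law. Then there are $A$ and $e\notin A$ such that the choices $Y$ from $A$ and $Y'$ from $A+e$ satisfy $|Y'|<|Y|$. By \eqref{e:restrict}, $e\in Y'$, and by (S1), $S=Y'-e\subseteq Y$. Take distinct $l,t\in Y\setminus S$. By \eqref{e:restrict} and \eqref{e:sub}, $(S,\{e\},\{l\},t)$ violates the weak law.

(ii) For strict preferences the condition is vacuous. Suppose that a path-independent $\Ch$ violates it. Choose weights that make $s$ the lightest worker of $G$ and $t$ the second lightest. By Lemma \ref{l:matroid}, each member of $\Ch(G)$ omits exactly one worker of $G\setminus L$, so the heaviest member is $(S-s+t)\cup K$. Each member of $\Ch(G\setminus K)$ omits exactly one worker of $G\setminus K$, who is not $s$, so the heaviest member is $S\cup L$. Thus $t$ is selected from $G$ but not from $G\setminus K$, a contradiction.
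\end{proof}

In the examples, acceptable sets are listed from best to worst, brackets denote ties, and all other non-empty sets are worse than $\emptyset$.

\begin{example}\label{x:main}
The law of aggregate demand does not imply persistence. Consider five workers $p_1,p_2,q_1,q_2,a$ and the preference
\[
R^\circ:\ p_1p_2,\ [p_1q_2,\,p_2q_1,\,p_1a,\,p_2a],\ [q_1a,\,q_2a],\ q_1q_2,\ [p_1,p_2],\ [q_1,q_2,a].
\]
Compare it with a firm that values each $p_i$ at $6$ and each other worker at $5$, and hires at most two workers, at most one of them from each $\{p_i,q_i\}$. That firm has additive values under a matroid constraint, so it is substitutable and obeys the law. The only difference in choices is that $R^\circ$ deletes $q_1q_2$ from $\Ch(A_0)$, where $A_0=\{q_1,q_2,a\}$. The deletion can affect (S1) only when $A'=A_0\subsetneq A$. In that case each $Y\in\Ch(A)$ contains some $p_i$, so $Y\cap A_0$ has at most one worker and lies in $q_1a$ or $q_2a$. It can affect (S2) only when $A'\subsetneq A=A_0$. In that case $\Ch(A')=\{A'\}$, and any $Y$ works. Hence $R^\circ$ is substitutable and obeys the law.

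Now $(\{a\},\{p_1\},\{q_1\},q_2)$ is a replacement. Both $p_1a$ and $p_1q_2$ are in $\Ch(G)$, whereas $\Ch(G-p_1)$ contains $q_1a$ but not $q_1q_2$. So persistence fails. \hfill$\Diamond$
\end{example}

\begin{example}
The weak law does not imply the law. Consider the preference
\[
[eb,ec,ed],\ e,\ bcd,\ [bc,bd,cd],\ [b,c,d].
\]
Without $e$ the firm hires everyone. With $e$ it hires $e$ and, if possible, any one other worker. Conditions (S1) and (S2) are immediate. The law fails when $e$ is added to $\{b,c,d\}$. But nobody is ever rejected, so every replacement has $K=L=\emptyset$, and both conditions of Definition \ref{d:cond} hold. \hfill$\Diamond$
\end{example}

A \emph{domain} $\mathcal D$ is any set of firm preferences that satisfy our standing assumptions, each defined on its own finite set of workers. A \emph{copy} of one of them is obtained by renaming its workers and ranking below $\emptyset$ every set that contains some other worker. A firm is \emph{simple} if it has one position and ranks workers strictly. A \emph{$\mathcal D$-market} is a market in which every firm is simple or is a copy of a member of $\mathcal D$. Simple firms satisfy both conditions of Definition \ref{d:cond}, and copying preserves each condition.

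\section{Results}\label{s:res}

We begin by describing the strong core and the super core one firm at a time.

\begin{lemma}\label{l:core}
Let $\mu$ be a matching and $u=u^\mu$.
\begin{enumerate}[(i)]
\item $\mu\in\mathcal C_S$ if and only if $u\ge0$ and, for each $f$,
\begin{equation}\label{e:core}
\mu(f)\in\Ch_f(A_f(u))\quad\text{and}\quad E_f(u)\subseteq\Rej_f(A_f(u)).
\end{equation}
\item $\mu\in\mathcal C_{SS}$ if and only if $u\ge 0$ and $\Ch_f(A_f(u))=\{\mu(f)\}$ for each $f$.
\end{enumerate}
\end{lemma}
\begin{proof}
A worker with $u_w<0$ gains by leaving her firm. For each $Y\in\Ch_f(A_f(u))$, the coalition $Y+f$ can enforce a matching in which $f$ hires $Y$, and none of its members loses. If \eqref{e:core} fails, some such $Y$ makes a member gain. If the condition in (ii) fails, some such $Y$ differs from $\mu(f)$.

Conversely, assume $u\geq 0$ and \eqref{e:core}. Let $C$ enforce a matching $\mu'$ at which none of its members loses. For each firm $f\in C$ we have $\mu'(f)\subseteq A_f(u)$ and $\mu'(f)R_f\mu(f)$, so $\mu'(f)\in\Ch_f(A_f(u))$. Hence $f$ does not gain, and neither does any worker it hires. A worker of $C$ who is unemployed at $\mu'$ is also unemployed at $\mu$. So nobody in $C$ gains. Under the condition in (ii), moreover, $\mu'(f)=\mu(f)$ for each $f\in C$, so no assignment in $C$ changes.
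\end{proof}

The relations found by Bonifacio et al.\ (2024) follow for all substitutable preferences.

\begin{theorem}\label{t:equiv}
$\mathcal S\subseteq\mathcal C$, $\mathcal C_S=\mathcal{SS}$ and $\mathcal C_{SS}=\mathcal{SSS}$.
\end{theorem}
\begin{proof}
Let $Y\in\Ch(Y)$ and $Y\subseteq A$. We use two facts:
\begin{enumerate}[(a)]
\item $Y\in\Ch(A)$ if and only if $Y\in\Ch(Y+w)$ for each $w\in A\setminus Y$.
\item If $Y\in\Ch(A)$ and $w\in A\setminus Y$, then $w\in\Rej(A)$ if and only if $w\in\Rej(Y+w)$.
\end{enumerate}
Fact (b) and necessity in (a) follow from \eqref{e:restrict} and \eqref{e:rej}. For sufficiency in (a), add the workers of $A\setminus Y$ one at a time. If $Y\in\Ch(A')$, then (S2) gives a member of $\Ch(A'+w)$ inside $Y+w$. Since $Y\in\Ch(Y+w)$, we get $Y\in\Ch(A'+w)$.

By Lemma \ref{l:core} and \eqref{e:restrict}, matchings in $\mathcal C_S$ are individually rational. So let $\mu$ be individually rational, with $u=u^\mu$. By (a), the first part of \eqref{e:core} says that $f$ wants no available worker. Given this, by (b), the second part says that $f$ weakly wants no eager worker. Hence $\mathcal C_S=\mathcal{SS}$. In the same way, $f$ weakly wants no available worker if and only if $\mu(f)\in\Ch_f(A_f(u))$ and all other available workers are rejected. By Lemma \ref{l:matroid}, this means $\Ch_f(A_f(u))=\{\mu(f)\}$. Hence $\mathcal C_{SS}=\mathcal{SSS}$.

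Lastly, let $\mu\in\mathcal S$. By (a), $\mu(f)\in\Ch_f(\mu(f)\cup E_f(u))$. A coalition in which everyone gains must contain a firm $f$, and that firm must hire a subset of $E_f(u)$ that it strictly prefers to $\mu(f)$. This is impossible, so $\mu\in\mathcal C$.
\end{proof}

\subsection{The weak law and the firm-optimal matching}

Call an integer vector $u\ge0$ \emph{settled} if $E_f(u)\subseteq\Rej_f(A_f(u))$ for each $f$. Each vector in $\Lambda$ is settled. If $u$ is settled, every worker $w$ in a member of $\Ch_f(A_f(u))$ has $\ell_w(f)=u_w>0$. A \emph{packing} at $u$ is a family of pairwise disjoint sets $X_f\in\Ch_f(A_f(u))$, one for each firm. The next lemma describes how a firm's choice reacts when levels rise.

\begin{lemma}\label{l:compare}
Let $u$ be settled, let $v\ge u$, and let $U=\{w:v_w>u_w\}$. Let $X\in\Ch_f(A_f(u))$, $Y\in\Ch_f(A_f(v))$ and $N=Y\cap\Rej_f(A_f(u))$. Then $Y\cap U\subseteq N$, and there is $X'\in\Ch_f(A_f(u))$ such that:
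\begin{enumerate}[(i)]
\item $X'\cap U\subseteq X$ and $X'\setminus U\subseteq Y$;
\item if $R_f$ satisfies the weak law, then $|N|\le|X'\cap U|$, and equality implies $Y=(X'\setminus U)\cup N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $A=A_f(u)$. The workers of $Y\cap U$ are eager for $f$ at $u$, so they are in $N$.

(i) Let $D=\{w\in U\setminus X:\ell_w(f)=u_w\}$. Then $A\setminus D$ contains both $X$ and $A_f(v)$. By (S2) there is $X'\in\Ch(A\setminus D)$ with $X'\cap A_f(v)\subseteq Y$. By \eqref{e:restrict}, $X'\in\Ch(A)$. Let $w\in X'$, so that $\ell_w(f)=u_w$. If $w\in U$, then $w\notin D$ gives $w\in X$. If $w\notin U$, then $w\in A_f(v)$, and so $w\in Y$.

(ii) Let $S=X'\setminus U$ and $K=X'\cap U$. The sets $S,K,N$ are pairwise disjoint and $S\cup N\subseteq Y$. Also $K\cap Y=\emptyset$, because $Y\cap U\subseteq N$. If (ii) fails, then $|N|\ge|K|$ and $|Y|>|S|+|K|$. Take $L\subseteq N$ with $|L|=|K|$, and take $t\in Y\setminus(S\cup L)$. The set $G=(S\cup K\cup L)+t$ satisfies $X'\subseteq G\subseteq A$, so $(S,K,L,t)$ is a replacement by \eqref{e:restrict}. Since $G\setminus K\subseteq Y$, \eqref{e:sub} gives $G\setminus K\in\Ch(G\setminus K)$. This contradicts the weak law.
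\end{proof}

For a fixed vector $u$ and $Z\subseteq W$, define
\[
\rho_f(Z)=\min\{|X\cap Z|:X\in\Ch_f(A_f(u))\}\quad\text{and}\quad\delta(Z)=|Z|-\sum_{f}\rho_f(Z).
\]
If $r_f$ is the rank function of the matroid of Lemma \ref{l:matroid}, then $\rho_f(Z)=r_f(W)-r_f(W\setminus Z)$. So $\delta$ is submodular. By the theorem of Edmonds and Fulkerson (1965), matroids on $W$ with rank functions $r_f$ have pairwise disjoint bases if and only if $|Z|\ge\sum_f(r_f(W)-r_f(W\setminus Z))$ for all $Z\subseteq W$. Thus a packing exists if and only if $\delta\ge0$.

\begin{lemma}\label{l:over}
Let $u$ be settled and admit no packing, and let $Z$ be an inclusion-minimal minimizer of $\delta$. Then $Z\ne\emptyset$, and each $v\in\Lambda$ with $v\ge u$ has $v_w>u_w$ for all $w\in Z$.
\end{lemma}
\begin{proof}
Since $\delta(Z)<0=\delta(\emptyset)$, $Z$ is non-empty. Let $v=u^\mu$ with $\mu\in\mathcal C_S$, let $U=\{w:v_w>u_w\}$, and let $Z'=Z\cap U$. For each $f$, apply Lemma \ref{l:compare}(i) to $Y=\mu(f)$ and a set $X$ with $|X\cap Z'|=\rho_f(Z')$. Then $|X'\cap Z'|\le\rho_f(Z')$, and
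\[
|\mu(f)\cap(Z\setminus Z')|\ \ge\ |X'\cap Z|-|X'\cap Z'|\ \ge\ \rho_f(Z)-\rho_f(Z').
\]
Summed over $f$, the left side is at most $|Z|-|Z'|$. Hence $\delta(Z')\le\delta(Z)$, and $Z'=Z$ by minimality.
\end{proof}

\begin{lemma}\label{l:count}
Assume that every firm satisfies the weak law. Let $(X_f)$ be a packing at a settled vector $u$, and let $\mu\in\mathcal C_S$ satisfy $u^\mu\ge u$. Then the matching $\nu$ with $\nu(f)=X_f$ is in $\mathcal C_S$ and has level vector $u$. Moreover, $\nu$ and $\mu$ employ the same workers, and $|\nu(f)|=|\mu(f)|$ for each $f$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{l:compare} to $v=u^\mu$, $X=X_f$ and $Y=\mu(f)$. With subscripts added to its notation,
\[
|\mu(f)\cap U|\le|N_f|\le|X'_f\cap U|\le|X_f\cap U|.
\]
All workers of $U$ are employed at $\mu$, so the left sides sum to $|U|$. The right sides sum to at most $|U|$. Hence equality holds throughout, and Lemma \ref{l:compare}(ii) gives $|\mu(f)|=|X'_f|=|X_f|$. Now
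\[
\bigcup_fX_f\subseteq\{w:u_w>0\}\subseteq\{w:v_w>0\}=\bigcup_f\mu(f),
\]
and the two ends have the same size. So these sets coincide and $u^\nu=u$. By Lemma \ref{l:core}, $\nu\in\mathcal C_S$.
\end{proof}

\begin{theorem}\label{t:weak}
Assume that every firm satisfies the weak law of aggregate demand.
\begin{enumerate}[(i)]
\item Given an integer vector $z\ge0$, a polynomial-time algorithm either finds a matching in $\mathcal C_S$ whose level vector is the least element of $\{v\in\Lambda:v\ge z\}$, or correctly reports that this set is empty.
\item $\Lambda$ is closed under $\wedge$. If $\mathcal C_S\ne\emptyset$, it contains a firm-optimal matching.
\item All matchings in $\mathcal C_S$ employ the same workers, and each firm hires the same number of workers in all of them.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Start with $u=z$. Report ``empty'' as soon as some $u_w$ exceeds $h_w$. Until then, perform the first step that applies:
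\begin{itemize}
\item[\textbf{1.}] If some $w\in E_f(u)$ is not in $\Rej_f(A_f(u))$, raise $u_w$ by one.
\item[\textbf{2.}] If there is no packing at $u$, raise $u_w$ by one for each $w$ in the set $Z$ of Lemma \ref{l:over}.
\item[\textbf{3.}] Take a packing and stop. Output it if it employs every $w$ with $u_w>0$, and report ``empty'' otherwise.
\end{itemize}
Let $v\in\Lambda$ with $v\ge z$. We claim that $u\le v$ throughout. In Step 1, if $v_w=u_w$, then $w\in E_f(v)\subseteq\Rej_f(A_f(v))\subseteq\Rej_f(A_f(u))$ by \eqref{e:rej}, a contradiction. Step 2 is covered by Lemma \ref{l:over}. So if such a $v$ exists, the algorithm reaches Step 3, and by Lemma \ref{l:count} it outputs a matching. Conversely, any output is in $\mathcal C_S$ by Lemma \ref{l:core}, and its level vector $u$ lies below every such $v$.

There are at most $|W|(|F|+1)$ raising steps. For $A=A_f(u)$, a set $D$ is independent in the dual of $f$'s matroid exactly when $f$ is indifferent between its choices from $A$ and from $A\setminus D$. This takes three queries to test, so the greedy algorithm evaluates $r_f$ and $\rho_f$. The rejected workers are the loops that lie in $A$. A packing is found by matroid partition, and $Z$ is found by minimizing the submodular function $(|W|+1)\delta(Z)+|Z|$. Both tasks take polynomial time (Schrijver, 2003, Chapters 42 and 45).

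(ii) Let $u^1,u^2\in\Lambda$ and $z=u^1\wedge u^2$. The vector found in (i) lies above $z$ and below both $u^1$ and $u^2$. So it equals $z$. If $\Lambda\neq\emptyset$, its least element $u^0$ satisfies $A_f(u^0)\supseteq A_f(v)$ for all $v\in\Lambda$. By \eqref{e:core}, any matching in $\mathcal C_S$ with level vector $u^0$ is firm-optimal.

(iii) Apply Lemma \ref{l:count} to one fixed packing at $u^0$.
\end{proof}

\subsection{Persistence and the lattice structure}

\begin{theorem}\label{t:lattice}
Assume that every firm satisfies the weak law and has persistent indifferences. Then $\Lambda$ is closed under $\wedge$ and $\vee$. Hence, if $\mathcal C_S\neq\emptyset$, then $\Lambda$ is a distributive lattice and each side has an optimal matching. Moreover, \textsc{Welfare} is solvable in polynomial time.
\end{theorem}
\begin{proof}
Let $\mu_1,\mu_2\in\mathcal C_S$ have level vectors $u^1,u^2$. Put $u=u^1\wedge u^2$, which is in $\Lambda$ by Theorem \ref{t:weak}, and put $v=u^1\vee u^2$. Let $U_1=\{w:u^1_w>u^2_w\}$ and $U_2=\{w:u^2_w>u^1_w\}$. Let $\nu$ assign the workers of $U_2$ as $\mu_2$ does, and all other workers as $\mu_1$ does. Then $u^\nu=v$. We verify \eqref{e:core} for $\nu$.

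First, we claim that, for each $f$,
\begin{equation}\label{e:balance}
|\mu_1(f)\cap U_i|=|\mu_2(f)\cap U_i|\qquad(i=1,2).
\end{equation}
Lemma \ref{l:compare}(i), applied to $u\le u^1$, gives $X\in\Ch_f(A_f(u))$ with $X\setminus U_1\subseteq\mu_1(f)$. Lemma \ref{l:compare}, applied to $u\le u^2$ and this $X$, gives
\[
|\mu_2(f)\cap U_2|\le|X\cap U_2|\le|\mu_1(f)\cap U_2|.
\]
The left sides sum to $|U_2|$ and the right sides to at most $|U_2|$. This proves \eqref{e:balance} for $i=2$, and the case $i=1$ is symmetric.

Fix $f$. Apply Lemma \ref{l:compare} to $u^1\le v$ with $X=\mu_1(f)$, and to $u^2\le v$ with $X=\mu_2(f)$. By \eqref{e:balance}, each $Y\in\Ch(A_f(v))$ satisfies
\begin{equation}\label{e:bound}
|Y\cap\Rej(A_f(u^1))|\le|\nu(f)\cap U_2|,\qquad |Y\cap\Rej(A_f(u^2))|\le|\nu(f)\cap U_1|.
\end{equation}
The workers of $\nu(f)\cap U_2$ are eager for $f$ at $u^1$, so they are in $\Rej(A_f(u^1))$. Likewise, $\nu(f)\cap U_1\subseteq\Rej(A_f(u^2))$.

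Next, we prove that $\nu(f)\in\Ch(A_f(v))$. Write $S=\mu_1(f)\setminus U_2$, $K=\mu_1(f)\cap U_2$ and $L=\mu_2(f)\cap U_2$. Then $\nu(f)=S\cup L$ and $|K|=|L|$. Since $L\subseteq \mu_2(f)\cap A_f(v)$, (S1) gives $Y\in\Ch(A_f(v))$ with $L\subseteq Y$. For this $Y$, Lemma \ref{l:compare} applied to $u^1\le v$ and $X=\mu_1(f)$ yields
\[
|L|\le|N|\le|X'\cap U_2|\le|K|.
\]
So equality holds throughout. With $S_0=X'\setminus U_2$, this means
\[
S_0\cup K\in\Ch(A_f(u^1))\quad\text{and}\quad S_0\cup L=Y\in\Ch(A_f(v)).
\]
By Lemma \ref{l:matroid}, we can pass from the base $S_0\cup K$ to the base $S\cup K$ by single exchanges. This gives sets $S_0,\dots,S_m=S$ inside $S_0\cup S$ with $S_{j+1}=S_j-s_j+t_j$ and $S_j\cup K\in\Ch(A_f(u^1))$. Suppose that $S_j\cup L\in\Ch(A_f(v))$, and let $G=(S_j\cup K\cup L)+t_j$. Then $G\subseteq A_f(u^1)$ and $G\setminus K\subseteq A_f(v)$. By \eqref{e:restrict}, $(S_j,K,L,t_j)$ is a replacement with $S_j\cup L\in\Ch(G\setminus K)$ and $S_{j+1}\cup K\in\Ch(G)$. Persistence and \eqref{e:restrict} give $S_{j+1}\cup L\in\Ch(A_f(v))$. By induction, $\nu(f)\in\Ch(A_f(v))$.

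Now suppose that some $w\in E_f(v)$ is not rejected in $A_f(v)$. Then $w\notin\nu(f)$, and by Lemma \ref{l:matroid} there is $y\in\nu(f)$ such that $Y=\nu(f)-y+w\in\Ch(A_f(v))$. Worker $w$ is eager, and hence rejected, at both $u^1$ and $u^2$. If $y\notin U_2$, then $Y$ violates the first inequality in \eqref{e:bound}. If $y\in U_2$, it violates the second. Therefore \eqref{e:core} holds and $v\in\Lambda$. The greatest element of $\Lambda$ gives a worker-optimal matching.

Lastly, we reduce \textsc{Welfare} to a closure problem, as Irving et al.\ (1987) do for strict marriage markets. Assume $\Lambda\ne\emptyset$. For $0\le j\le h_w$, use Theorem \ref{t:weak}(i) to compute the least vector $m(w,j)\in\Lambda$ whose $w$-coordinate is at least $j$, if there is one. An integer vector $0\le x\le h$ is in $\Lambda$ if and only if $m(w,j)$ exists and $m(w,j)\le x$ whenever $j\le x_w$. Indeed, in that case $x=\bigvee_wm(w,x_w)$. Let $y_{w,j}\in\{0,1\}$ indicate that $x_w\ge j$. The constraints are $y_{w,0}=1$ and $y_{w,j+1}\le y_{w,j}$; $y_{w,j}=0$ if $m(w,j)$ does not exist; and otherwise $y_{w,j}\le y_{w',m(w,j)_{w'}}$ for each $w'$. The objective is linear in $y$. This is a maximum-weight closure problem, which a minimum cut solves (Picard, 1976). Theorem \ref{t:weak}(i) then recovers a matching from the optimal $x$.
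\end{proof}

\subsection{Necessity of the two conditions}

Our constructions must control a firm whose preference is known only on a few sets. The following device makes several workers leave that firm together. A \emph{switch} consists of two workers $p,q$ and a simple firm $g$. It is attached to another firm, its \emph{host}. Switches are arranged in \emph{groups}. In a group $(p^i,q^i,g^i)_{i=1}^n$ with hosts $f^i$, not necessarily distinct, the lists of acceptable partners are
\[
p^i:\ g^i,\ f^i;\qquad q^i:\ f^i,\ [g^1,\dots,g^n];\qquad g^i:\ q^i,\ \text{the other $q^j$ in any strict order},\ p^i.
\]
The group is \emph{down} if each $g^i$ hires $q^i$. It is \emph{up} if each $g^i$ hires $p^i$ and each $q^i$ works for $f^i$. When the group is down, $p^i$ is available to $f^i$ and $q^i$ is eager for $f^i$. When it is up, $p^i$ is not available to $f^i$.

\begin{lemma}\label{l:switch}
At each matching in $\mathcal C_S$, every group is up or down. Conversely, if a group is up or down, \eqref{e:core} holds for all its firms $g^i$.
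\end{lemma}
\begin{proof}
For a simple firm, \eqref{e:core} says that it hires its best acceptable available worker, or nobody if there is none. The converse is then immediate. Now take a matching in $\mathcal C_S$. A worker $q^i$ who is not at her host is available to every $g^j$, and so she works for $g^i$. If there is such a worker, every $g^j$ must hire some $q^k$. This $q^k$ is not at her host, so $k=j$, and the group is down. Otherwise, $p^j$ is the only acceptable worker available to $g^j$, and the group is up.
\end{proof}

Let $(S,K,L,t)$ be a replacement for a preference $R$. To \emph{install} a copy $f$ of $R$ on a group, pair the workers of $K$ with those of $L$. For each pair, add to the group a switch with host $f$, whose workers $p\in K$ and $q\in L$ are that pair. Unless stated otherwise, different copies use different workers, the workers of $S$ accept only $f$, and the copy's workers outside $G$ accept no firm. In the next two proofs, $f$ is a first choice of every worker of $S+t$. So if the group is down, the set available to $f$ is $G$ and the workers of $L$ are eager. If it is up, the available set is $G\setminus K$ and $f$ hires all of $L$.

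\begin{theorem}\label{t:hard}
Let $R$ violate the weak law. Then \textsc{Existence} is NP-complete in $\{R\}$-markets. Moreover, some $\{R\}$-market has a non-empty strong core with no firm-optimal and no worker-optimal matching.
\end{theorem}
\begin{proof}
The problem is in NP by Lemma \ref{l:core}. We reduce from positive one-in-three satisfiability, which is NP-complete (Garey and Johnson, 1979): given a family of three-element sets of variables, called clauses, is there a set of variables that meets each clause exactly once?\footnote{Cseh and Heeger (2020) start from the same problem to study strong stability with free edges.}

Let $(S,K,L,t)$ violate the weak law. Create a group for each variable. For each clause $c$ and each $x\in c$, install a copy $f_{c,x}$ on the group of $x$. The three copies of clause $c$ share one worker $t_c$ in the role of $t$. Her first tie consists of these three copies. Her second tie consists of two new simple firms that accept only her.

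Let $\mu\in\mathcal C_S$. Worker $t_c$ works for one of the three copies, since otherwise both simple firms would have to hire her. For a copy $f=f_{c,x}$, there are two cases:
\begin{itemize}
\item[\textbf{1.}] \textbf{$\boldsymbol x$ is up.} By Lemma \ref{l:matroid}, $\Ch(G\setminus K)=\{G\setminus K\}$. So $f$ hires $t_c$.
\item[\textbf{2.}] \textbf{$\boldsymbol x$ is down.} A worker of $S\cup K$ not hired by $f$ would be unemployed. She would then be eager without being rejected, against \eqref{e:core}. So $\mu(f)\supseteq S\cup K$, and equality holds by Lemma \ref{l:matroid}. Thus $f$ does not hire $t_c$.
\end{itemize}
Hence the variables that are up meet each clause exactly once.

Conversely, let $J$ meet each clause exactly once. Put the groups in $J$ up and the others down. Let each copy hire $G\setminus K$ if its group is up, and $S\cup K$ if it is down. In the first case no worker is eager for it. In the second case its eager workers are those of $L$, who are rejected. The two simple firms of each clause have no acceptable available worker. By Lemmas \ref{l:core} and \ref{l:switch}, this matching is in $\mathcal C_S$.

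For the last claim, take a single clause. The strong core consists of three matchings, each with one group up. The workers of a group strictly prefer it to be up. Its copy strictly prefers it to be down, because $G\setminus K$ contains the non-empty set $L\subseteq\Rej(G)$. So neither side has an optimal matching.
\end{proof}

\begin{theorem}\label{t:middle}
Let $R$ fail to have persistent indifferences. Then \textsc{Welfare} is NP-hard in $\{R\}$-markets, even when it counts the workers employed by a first choice. Moreover, some $\{R\}$-market has a non-empty strong core with no worker-optimal matching.
\end{theorem}
\begin{proof}
Let $(S,K,L,t)$ and $s\in S$ violate persistence. Given a graph, create a group for each vertex. For each edge $e$, install one copy of $R$ on the group of each endpoint. These two copies share the workers $s_e$ and $t_e$, in the roles of $s$ and $t$. Both workers accept only these two copies and are indifferent between them.

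Let $\mu\in\mathcal C_S$, and let $f$ be a copy for edge $e$ whose group is up. Then $f$ hires $L$. It also hires $S-s$, since these workers are not rejected and would otherwise be eager. By Lemma \ref{l:matroid} it hires exactly one more worker. This worker is $s_e$, because $(S-s+t)\cup L\notin\Ch(G\setminus K)$. So the two endpoints of an edge cannot both be up.

Conversely, let $J$ be an independent set. Put the groups in $J$ up and the others down. For each edge $e$, give $s_e$ to one copy and $t_e$ to the other, so that a copy whose group is up gets $s_e$. Let such a copy hire $S\cup L$, and let every other copy hire $S\cup K$ or $(S-s+t)\cup K$. The only workers eager for a copy are those of $L$, when its group is down. By Lemmas \ref{l:core} and \ref{l:switch}, this matching is in $\mathcal C_S$.

If the graph is a single edge, either group can be up, but not both. So there is no worker-optimal matching. Now let the graph be cubic, and let $n_0$ be the number of workers outside the switches who accept some firm. If $J$ is the set of groups that are up, at most $n_0+6|K||J|$ workers are employed by a first choice. The matching just constructed attains this bound. Hence \textsc{Welfare} solves the maximum independent set problem in cubic graphs, which is NP-hard (Garey and Johnson, 1979).
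\end{proof}

Theorems \ref{t:weak}--\ref{t:middle} together give our main result, which Table \ref{tab} summarizes.

\begin{theorem}\label{t:main}
Each domain $\mathcal D$ of substitutable preferences with no indifference to the empty set falls in exactly one of the following cases.
\begin{enumerate}[(i)]
\item All its members satisfy the weak law and have persistent indifferences. Then, in $\mathcal D$-markets, $\Lambda$ is closed under $\wedge$ and $\vee$, and \textsc{Existence} and \textsc{Welfare} are solvable in polynomial time.
\item All its members satisfy the weak law, and some member lacks persistent indifferences. Then, in $\mathcal D$-markets, $\Lambda$ is closed under $\wedge$ and \textsc{Existence} is solvable in polynomial time. But a non-empty strong core may have no worker-optimal matching, and \textsc{Welfare} is NP-hard.
\item Some member violates the weak law. Then, in $\mathcal D$-markets, a non-empty strong core may have no optimal matching for either side, and \textsc{Existence} is NP-complete.
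\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & Case (i) & Case (ii) & Case (iii)\\
\midrule
Firm-optimal matching & always & always & not always\\
Worker-optimal matching & always & not always & not always\\
\textsc{Existence} & polynomial & polynomial & NP-complete\\
\textsc{Welfare} & polynomial & NP-hard & NP-hard\\
\bottomrule
\end{tabular}
\caption{The three kinds of domain. The first two rows refer to markets with $\mathcal C_S\ne\emptyset$.}\label{tab}
\end{table}

In case (ii), a non-empty $\Lambda$ is a meet-semilattice. The preference of Example \ref{x:main} shows that nothing more can be said in general about its order, even under the law of aggregate demand. We encode a semilattice by join constraints, an idea that En and Faenza (2026) use to realize all finite lattices with path-independent choice functions.

\begin{proposition}\label{p:semi}
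Every non-empty finite meet-semilattice is order-isomorphic to $\Lambda$ for some $\{R^\circ\}$-market.
\end{proposition}
\begin{proof}
Let $Q$ be the semilattice and $0$ its least element. The case $Q=\{0\}$ is trivial. Two elements $x,y$ with a common upper bound have a least one, $x\vee y$. Impose the following constraints on a set $J\subseteq Q-0$, for all $x,y\in Q-0$, possibly equal:
\begin{enumerate}[(a)]
\item if $x,y$ have no common upper bound, they are not both in $J$;
\item otherwise, for each $z$ with $0\ne z\le x\vee y$: if $x,y\in J$, then $z\in J$.
\end{enumerate}
A non-empty solution contains the join $m$ of all its elements, and every $z\neq0$ below $m$. So the solutions are exactly the sets $\{z\ne0:z\le m\}$ for $m\in Q$. Ordered by inclusion, they form a copy of $Q$.

Create a group for each element of $Q-0$. For each constraint, create a copy $f$ of $R^\circ$. It hosts a switch with workers $p_1,q_1$ in group $x$, and a switch with workers $p_2,q_2$ in group $y$. Also create a simple firm $f'$ whose first choice is the copy's worker $a$. For a constraint (a), $f'$ accepts nobody else, and $a$ has the list $[f',f]$. For a constraint (b), $a$ is the worker $p$ of a new switch $(p,q,g)$ in group $z$ with host $f'$. Firm $f'$ has the list $a,q$, and the list of $a$ is changed to $g,[f',f]$. This change does not affect the proof of Lemma \ref{l:switch}.

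In the strong core, $f'$ hires $a$ whenever she is available to it. So $a$ never works for $f$ and is never eager for it. She is available to $f$ unless the constraint is of type (b) and $z$ is up. Now consider \eqref{e:core} for $f$. If $x$ and $y$ are down, it holds exactly when $f$ hires $p_1p_2$. If only $y$ is up, then $q_2\in\mu(f)$, and it holds exactly when $f$ hires $p_1q_2$; the eager worker $q_1$ is rejected whether or not $a$ is available. The case in which only $x$ is up is symmetric. If both are up, then $q_1,q_2\in\mu(f)$, and it holds exactly when $a$ is unavailable.

Hence the matchings in $\mathcal C_S$ correspond one-to-one to the solutions $J$, where $J$ is the set of groups that are up. Every group contains a switch. Its workers are strictly better off when it is up, and the levels of workers outside switches are constant. So the correspondence is an order isomorphism.
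\end{proof}

The same tools also apply to the super core.

\begin{proposition}\label{p:super}
If every firm satisfies the weak law, then whether $\mathcal C_{SS}\ne\emptyset$ can be decided in polynomial time. If $R$ is strict and violates the law of aggregate demand, this problem is NP-complete in $\{R\}$-markets.
\end{proposition}
\begin{proof}
Run the algorithm of Theorem \ref{t:weak} from $z=0$ with a new Step 2: raise $u_w$ by one if there are two firms at which $w$ is available and not rejected. The inequality $u\le u^\mu$ is preserved for each $\mu\in\mathcal C_{SS}$. Indeed, if $u^\mu_w=u_w$, then by \eqref{e:rej} and Lemma \ref{l:core}(ii) both firms would hire $w$ at $\mu$.

When neither step applies, every choice of sets $X_f\in\Ch_f(A_f(u))$ is a packing. If $\mathcal C_{SS}\ne\emptyset$, Lemma \ref{l:count} shows that every such choice employs all $w$ with $u_w>0$. A worker who is available and not rejected at $f$ has $u_w>0$, and no other firm can employ her in a packing. So $X_f$ is the set of all these workers, and $\Ch_f(A_f(u))=\{X_f\}$. It therefore suffices to test whether the output exists and each $\Ch_f(A_f(u))$ is a singleton.

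For the second claim, $R$ violates the weak law by Proposition \ref{p:cond}. All firms in an $\{R\}$-market are strict, so $\mathcal C_{SS}=\mathcal C_S$ by Lemma \ref{l:core}. Theorem \ref{t:hard} applies.
\end{proof}

\section{Concluding remarks}\label{s:concl}

Substitutability, with no indifference to the empty set, preserves the relations between the three cores and the three stability notions. It does not by itself preserve the structure of the strong core. The weak law of aggregate demand is the exact condition for a firm-optimal matching and, unless P${}={}$NP, for deciding non-emptiness efficiently. Given the weak law, persistence of indifferences is the exact condition for a worker-optimal matching. By Theorem \ref{t:equiv}, the same classification holds for strongly stable matchings.

The necessity results use simple firms and workers with indifferences, so they need not hold when these are excluded. For the super core, Proposition \ref{p:super} leaves open the domains in which the weak law fails only for non-strict preferences. It also remains to classify markets with contracts, and markets in which workers hold several jobs.

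\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt \parsep=0pt}
\item Alkan, A. (2002). A class of multipartner matching markets with a strong lattice structure. \emph{Economic Theory} 19, 737--746.
\item Bando, K., K. Imamura and Y. Kawase (2025). Properties of path-independent choice correspondences and their applications to efficient and stable matchings. arXiv:2502.09265.
\item Blair, C. (1988). The lattice structure of the set of stable matchings with multiple partners. \emph{Mathematics of Operations Research} 13, 619--628.
\item Bonifacio, A. G., N. Juarez, P. Neme and J. Oviedo (2024). Core and stability notions in many-to-one matching markets with indifferences. \emph{International Journal of Game Theory} 53, 143--157.
\item Cseh, \'A. and K. Heeger (2020). The stable marriage problem with ties and restricted edges. \emph{Discrete Optimization} 36. arXiv:1907.10458.
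\item Demange, G., D. Gale and M. Sotomayor (1986). Multi-item auctions. \emph{Journal of Political Economy} 94, 863--872.
\item Edmonds, J. and D. R. Fulkerson (1965). Transversals and matroid partition. \emph{Journal of Research of the National Bureau of Standards} 69B, 147--153.
\item En, C. and Y. Faenza (2026). All finite lattices are stable matching lattices. arXiv:2504.17916.
\item Garey, M. R. and D. S. Johnson (1979). \emph{Computers and Intractability}. Freeman.
\item Gul, F. and E. Stacchetti (2000). The English auction with differentiated commodities. \emph{Journal of Economic Theory} 92, 66--95.
\item Hatfield, J. W. and P. R. Milgrom (2005). Matching with contracts. \emph{American Economic Review} 95, 913--935.
\item Irving, R. W. (1994). Stable marriage and indifference. \emph{Discrete Applied Mathematics} 48, 261--272.
\item Irving, R. W., P. Leather and D. Gusfield (1987). An efficient algorithm for the ``optimal'' stable marriage. \emph{Journal of the ACM} 34, 532--543.
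\item Irving, R. W., D. F. Manlove and S. Scott (2003). Strong stability in the hospitals/residents problem. \emph{Proceedings of STACS 2003}, 439--450.
\item Kamiyama, N. (2022). Strongly stable matchings under matroid constraints. arXiv:2208.11272.
\item Kamiyama, N. (2024). The set of stable matchings and the core in a matching market with ties and matroid constraints. arXiv:2405.00342.
\item Kamiyama, N. (2026). Non-uniformly stable common independent sets. arXiv:2601.11153.
\item Kavitha, T., K. Mehlhorn, D. Michail and K. Paluch (2007). Strongly stable matchings in time $O(nm)$ and extension to the hospitals-residents problem. \emph{ACM Transactions on Algorithms} 3(2), Article 15.
\item Kunysz, A. (2018). An algorithm for the maximum weight strongly stable matching problem. \emph{Proceedings of ISAAC 2018}.
\item Kunysz, A., K. Paluch and P. Ghosal (2016). Characterisation of strongly stable matchings. \emph{Proceedings of SODA 2016}, 107--119.
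\item Manlove, D. F. (2002). The structure of stable marriage with indifference. \emph{Discrete Applied Mathematics} 122, 167--181.
\item Picard, J.-C. (1976). Maximal closure of a graph and applications to combinatorial problems. \emph{Management Science} 22, 1268--1272.
\item Roth, A. E. (1984). Stability and polarization of interests in job matching. \emph{Econometrica} 52, 47--57.
\item Schrijver, A. (2003). \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer.
\item Sotomayor, M. (1999). Three remarks on the many-to-many stable matching problem. \emph{Mathematical Social Sciences} 38, 55--70.
\end{list}
\endgroup

\end{document}
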